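# A Short Convergence Proof for Exponentiated Gradient Training of Log-Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponentiated gradient (EG) updates train a conditional log-linear model by minimizing its dual objective. Globerson, Koo, Carreras and Collins (2007) analyzed a batch and a cyclic online version of this method. We derive their descent property, the convergence of both algorithms, and the batch rate by evaluating one identity at two points. The proof uses no subsequences, no optimality conditions, and no bound keeping the iterates away from the boundary. It also yields explicit rates for the cyclic algorithm, a question left open in their paper. Their online result is proved as stated. Their batch learning rate needs a factor depending on the number of examples, and we show that the corrected range cannot be enlarged.

## 1. Introduction

Conditional log-linear models, such as conditional random fields (Lafferty et al., 2001), are a standard tool for predicting sequences and trees. The dual of their training problem has one probability distribution for each example. Globerson et al. (2007) proposed minimizing it with EG updates (Kivinen & Warmuth, 1997), applied either to all examples at once or to one example at a time in cyclic order. Their main result is that both algorithms decrease the objective and converge to the optimum, with a $1/T$ rate in the batch case.

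The cyclic algorithm is the harder case. Short proofs are now known for batch updates (Collins et al., 2008; Lu et al., 2018), but they rely on all the gradients being evaluated at the same point. The original proof for cyclic updates studies limit points instead. It must show that these are fixed points of the update, that they avoid the boundary of the simplex, and that they therefore satisfy the KKT conditions.

Here we show that this entire stage can be removed. A cyclic pass is a batch step with an error that is linear in the displacement, so one identity describes both algorithms. At the new iterate, the identity shows that the objective decreases, which forces the error to vanish. At the optimum, it shows that the KL divergence to the optimum contracts up to that error. Convergence follows.

One correction is needed. The batch result was originally stated for learning rates $\eta\le 1/(1+|A|_\infty)$, in the notation of Sec. 2, and in that form it is false. For $n$ examples we prove it for $\eta\le 1/(1+n|A|_\infty)$, the range used in the journal version (Collins et al., 2008). Sec. 5 gives a counterexample to the original range and determines for which $n$ and $|A|_\infty$ the original convergence claim survives.

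## 2. Primal and Dual Problems

Let $(x_i,y_i)$, $i=1,\dots,n$, be training examples with labels in a finite set $\mathcal Y$, and let $\phi(x,y)$ be a feature vector. For the model $p(y|x;w)\propto e^{w\cdot\phi(x,y)}$ and a constant $C>0$, the primal problem is to maximize $\sum_i\log p(y_i|x_i;w)-\frac C2\|w\|_2^2$.

Write $\Delta$ for the set of distributions on $\mathcal Y$, and put $\psi_{i,y}=\phi(x_i,y_i)-\phi(x_i,y)$. The dual problem (Lebanon & Lafferty, 2001) is to minimize

$$Q(\alpha)=\sum_{i,y}\alpha_{i,y}\log\alpha_{i,y}+\frac12\alpha^\top A\alpha,\qquad A_{(i,y),(j,z)}=\frac1C\,\psi_{i,y}\cdot\psi_{j,z},$$

over $\alpha=(\alpha_1,\dots,\alpha_n)\in\Delta^n$. With $0\log0=0$, the function $Q$ is continuous on $\Delta^n$ and has a minimizer $\alpha^*$.

We use only that $A$ is symmetric and positive semidefinite. We write $A_{ij}$ for its block indexed by examples $i$ and $j$, and $a=|A|_\infty$ for the largest absolute value of its entries.

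## 3. Exponentiated Gradient Algorithms

Both algorithms start from a point $\alpha^1\in\Delta^n$ with positive entries. Pass $t$ sets, for all $i$ and $y$,

$$\alpha^{t+1}_{i,y}\propto\alpha^t_{i,y}\,e^{-\eta\nabla_{i,y}},$$

normalizing over $y$. All iterates therefore have positive entries. The number $\nabla_{i,y}$ is the derivative $\partial Q/\partial\alpha_{i,y}=1+\log\alpha_{i,y}+(A\alpha)_{i,y}$, evaluated at the following point:

- **Batch:** $\alpha^t$.
- **Online:** $(\alpha^{t+1}_1,\dots,\alpha^{t+1}_{i-1},\alpha^t_i,\dots,\alpha^t_n)$.

Put $d^t=\alpha^{t+1}-\alpha^t$. In block $i$, the online derivative equals the batch derivative plus $\sum_{j<i}A_{ij}d^t_j$. Thus both algorithms satisfy

$$\alpha^{t+1}_{i,y}\propto\alpha^t_{i,y}\exp\Big(-\eta\big(\nabla Q(\alpha^t)+Ld^t\big)_{i,y}\Big).\tag{1}$$

In the batch case $L=0$. In the online case $L_{ij}=A_{ij}$ for $j<i$, and $L_{ij}=0$ otherwise.

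Let $m$ be the number of examples updated simultaneously: $m=n$ for the batch algorithm and $m=1$ for the online algorithm.

## 4. Convergence Results

### 4.1. Divergence Measures

For $u,\alpha\in\Delta^n$ with $\alpha$ positive, let $D[u\|\alpha]=\sum_{i,y}u_{i,y}\log(u_{i,y}/\alpha_{i,y})$. Expanding the two terms of $Q$, with $v=u-\alpha$, gives

$$Q(u)-Q(\alpha)=v\cdot\nabla Q(\alpha)+D[u\|\alpha]+\tfrac12v^\top Av.\tag{2}$$

We use the norm given by $\|v\|^2=\sum_i\|v_i\|_1^2$, which satisfies $\|v\|_1^2\le n\|v\|^2$. Pinsker's inequality, summed over the blocks, reads

$$D[u\|\alpha]\ge\tfrac12\|u-\alpha\|^2.\tag{3}$$

For completeness, here is the standard proof. The function $f(\tau)=D[\alpha+\tau v\|\alpha]$ has $f(0)=f'(0)=0$. For $0\le\tau<1$, Cauchy–Schwarz in each block gives $f''(\tau)=\sum_{i,y}v_{i,y}^2/(\alpha_{i,y}+\tau v_{i,y})\ge\|v\|^2$. Integrating twice gives Eq. 3.

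### 4.2. Convergence of the Batch and Online Algorithms

The analysis rests on the following identity, which holds for every learning rate.

**Lemma 1** *Let $\alpha,\alpha'$ be consecutive iterates of either algorithm, and let $u\in\Delta^n$. With $d=\alpha'-\alpha$ and $v=u-\alpha$,*

$$D[u\|\alpha']+\eta\big(Q(\alpha)-Q(u)\big)=(1-\eta)D[u\|\alpha]+D[\alpha\|\alpha']+\eta\,v^\top Ld-\tfrac\eta2v^\top Av.\tag{4}$$

**Proof:** Each block of $v$ sums to zero, so the normalizing constants in Eq. 1 cancel in

$$D[u\|\alpha']-D[u\|\alpha]-D[\alpha\|\alpha']=\sum_{i,y}v_{i,y}\log\frac{\alpha_{i,y}}{\alpha'_{i,y}}=\eta\,v\cdot\big(\nabla Q(\alpha)+Ld\big).$$

Substitute for $v\cdot\nabla Q(\alpha)$ from Eq. 2. □

The two choices $u=\alpha'$ and $u=\alpha^*$ now give the main theorem. Write

$$\epsilon_t=Q(\alpha^t)-Q(\alpha^*),\qquad K_t=D[\alpha^*\|\alpha^t].$$

Both quantities are finite and nonnegative.

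**Theorem 1** *Let $0<\eta\le 1/(1+ma)$.*

*(a) For both algorithms, $Q(\alpha^t)-Q(\alpha^{t+1})\ge\frac1\eta D[\alpha^t\|\alpha^{t+1}]$.*

*(b) For both algorithms, $K_t\to0$ and $\alpha^t\to\alpha^*$.*

*(c) For the batch algorithm, $Q(\alpha^{T+1})\le Q(\alpha^*)+D[\alpha^*\|\alpha^1]/(\eta T)$.*

**Proof:** First take $u=\alpha'$ in Eq. 4:

$$\eta\big(Q(\alpha)-Q(\alpha')\big)=D[\alpha\|\alpha']+(1-\eta)D[\alpha'\|\alpha]-\tfrac\eta2\,d^\top(A-2L)d.\tag{5}$$

The form $d^\top(A-2L)d$ equals $\sum_id_i^\top A_{ii}d_i$ in the online case and $d^\top Ad$ in the batch case. In both cases it is at most $ma\|d\|^2\le2ma\,D[\alpha'\|\alpha]$. Since $\eta ma\le1-\eta$, this proves (a).

Next take $u=\alpha^*$. Drop the nonpositive last term of Eq. 4, and bound $D[\alpha^t\|\alpha^{t+1}]$ by $\eta(\epsilon_t-\epsilon_{t+1})$ using (a). This gives

$$K_{t+1}+\eta\epsilon_{t+1}\le(1-\eta)K_t+\eta r_t,\qquad r_t=(\alpha^*-\alpha^t)^\top Ld^t.\tag{6}$$

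By (a) and Eq. 3, $\sum_t\|d^t\|^2\le2\eta\epsilon_1$. Hence $d^t\to0$, and so $r_t\to0$. For any $\delta>0$, Eq. 6 then gives $K_{t+1}-\delta\le(1-\eta)(K_t-\delta)$ for all large $t$, so $\limsup_t K_t\le\delta$. With Eq. 3, this proves (b).

In the batch case $r_t=0$. Since $\epsilon_t$ is nonincreasing, summing Eq. 6 over $t=1,\dots,T$ gives $\eta T\epsilon_{T+1}\le K_1$, which is (c). □

Part (a) also holds for each individual online update. As a function of one block, $Q$ has the same form with $n=1$, up to an affine term that does not affect Eq. 2.

The proof of the main theorem is now complete. The remaining results extend it and show that its hypothesis is needed.

### 4.3. Convergence Rates

For the batch algorithm, Eq. 6 immediately gives the geometric bound $\epsilon_{T+1}\le(1-\eta)^TK_1/\eta$, a rate due to Collins et al. (2008). For the online algorithm we only need to estimate $r_t$.

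**Lemma 2** *Let $0<\eta\le1/(1+a)$, and put $\kappa=2\eta n^2a^2$ and $\rho=\max\{1-\frac\eta2,\frac{\kappa}{1+\kappa}\}<1$. After $T$ online passes,*

$$\epsilon_{T+1}\le\frac{K_1/\eta+\kappa\epsilon_1}{T}\qquad\text{and}\qquad\epsilon_{T+1}\le\rho^T\big(K_1/\eta+\epsilon_1\big).$$

**Proof:** Let $v=\alpha^*-\alpha^t$. By Eq. 3 and Theorem 1(a),

$$r_t\le na\|v\|\,\|d^t\|\le\tfrac14\|v\|^2+n^2a^2\|d^t\|^2\le\tfrac12K_t+\kappa(\epsilon_t-\epsilon_{t+1}).$$

Eq. 6 becomes

$$K_{t+1}+\eta(1+\kappa)\epsilon_{t+1}\le(1-\tfrac\eta2)K_t+\eta\kappa\epsilon_t.$$

Summing over $t$ gives $\eta T\epsilon_{T+1}\le K_1+\eta\kappa\epsilon_1$, the first bound. The right-hand side is also at most $\rho\,(K_t+\eta(1+\kappa)\epsilon_t)$, and iterating gives the second. □

From the uniform starting point, $K_1\le n\log|\mathcal Y|$ and $\epsilon_1\le an^2/2$. For fixed $a$, the bounds therefore grow only logarithmically with the number of labels.

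### 4.4. Convergence for Max-Margin Learning

The max-margin dual (Bartlett et al., 2004) is $Q_{MM}(\alpha)=b^\top\alpha+\frac12\alpha^\top A\alpha$ for a fixed vector $b$. For this objective the term $D[u\|\alpha]$ is absent from Eq. 2, so Eqs. 4 and 5 hold with $1$ in place of $1-\eta$. The proofs of (a) and (c) then go through whenever $\eta ma\le1$, with $\alpha^*$ any minimizer. In particular, $T$ batch passes with $\eta=1/(na)$ leave an error of at most $na\,D[\alpha^*\|\alpha^1]/T$.

## 5. The Range of Learning Rates

The proof of Lemma 2 in Globerson et al. (2007) applies Pinsker's inequality to the whole vector $\alpha$. That vector has mass $n$ rather than one, and a factor of $n$ is lost. The online result is unaffected, but the batch result does need this factor.

**Lemma 3** *Fix $n\ge1$, $a>0$ and $0<\eta\le1$. In each case below there are a problem with $n$ examples and $|A|_\infty=a$, and a positive starting point, with the stated behavior.*

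*(i) If $\eta(1+na)>1$, the batch algorithm violates the inequality in Theorem 1(a).*

*(ii) If $\eta(1+na)>2$, the batch algorithm alternates forever between two nonoptimal points.*

App. A gives the construction. By (i), the batch range in Theorem 1 is the largest possible in terms of $n$ and $a$. If only convergence is wanted, Lemma 1 reaches the threshold in (ii), as shown in App. B.

**Lemma 4** *For either algorithm, $\alpha^t\to\alpha^*$ whenever $0<\eta\le1$ and $\eta(1+ma)\le2$.*

Consider now the original claim that the batch algorithm converges for every $0<\eta\le1/(1+a)$. By Lemmas 3 and 4, it holds for all problems with given $n$ and $a$ if and only if $(n-2)a\le1$.

## 6. Related Work

The statements in Theorem 1 come from Globerson et al. (2007). Their proof establishes descent through the symmetrized KL divergence, and Eq. 5 with $L=0$ is a form of that calculation. They then adapt a limit-point argument of Collins et al. (2002). It extracts a convergent subsequence, shows that its limit is a fixed point, unrolls the updates to exclude the boundary, checks the KKT conditions, and uses uniqueness to recover the whole sequence. Their rate needs a further lemma of Kivinen and Warmuth (1997). In the present proof, Eq. 6 replaces everything after descent.

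The closest later work is Collins et al. (2008). They use the entropy term to obtain geometric rates for batch updates and for online updates with randomly sampled examples. The batch argument now belongs to the general theory of relative smoothness (Birnbaum et al., 2011; Bauschke et al., 2017; Lu et al., 2018), which rests on the three-point identity of Chen and Teboulle (1993). That identity is also the first equality in our proof of Lemma 1. When $L=0$ our argument is a condensed form of this known one, and we claim no new idea for that case alone. The simplification is that carrying the single term $v^\top Ld$ makes the same calculation prove the cyclic case, so the full theorem needs no second argument.

Describing a cyclic pass by a triangular part of $A$ is the classical Gauss–Seidel splitting, used for coordinate descent by Lee and Wright (2016) and Sun and Ye (2016), among others. Treating a pass as a gradient step whose error is controlled by the displacement goes back at least to Luo and Tseng (1993).

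Block methods with Bregman divergences have been studied in much greater generality. Hua and Yamashita (2016) prove convergence under the Gauss–Seidel rule, and an R-linear rate under further assumptions. Ahookhosh et al. (2021) treat nonconvex problems through subsequences and the Kurdyka–Łojasiewicz inequality. Gao et al. (2020) give rates for random block selection. Periodic orbits of multiplicative updates with large steps, like those in Lemma 3, are known in congestion games (Palaiopanos et al., 2017).

## 7. Conclusion

One identity gives descent, convergence and rates for both batch and cyclic EG on the log-linear dual. This includes the $1/T$ online rate that Globerson et al. (2007) asked for. The constant $\kappa$ in that rate grows as $n^2$. Cyclic coordinate descent has a comparable worst-case penalty in the Euclidean setting (Sun & Ye, 2016), but we have not proved a matching lower bound for EG.

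## A. Proof of Lemma 3

Take $\mathcal Y=\{-k,\dots,k\}$, all $y_i=0$, the scalar feature $\phi(x,y)=-\operatorname{sgn}y$, and $C=1/a$. Then $A_{(i,y),(j,z)}=a\operatorname{sgn}y\operatorname{sgn}z$. For real $s$, define

$$\alpha(s)_{i,y}=e^{s\operatorname{sgn}y-\Lambda(s)},\qquad\Lambda(s)=\log(1+2k\cosh s).$$

The uniform point $\alpha(0)$ is the only optimum, since it uniquely minimizes the first term of $Q$ and makes the second vanish. The mean of $\operatorname{sgn}y$ in each block of $\alpha(s)$ is $\Lambda'(s)$. A batch pass therefore maps $\alpha(s)$ to $\alpha(s')$, where

$$s'=(1-\eta)s-\eta na\,\Lambda'(s).$$

Put $\sigma=\Lambda''(0)=2k/(2k+1)$, which tends to $1$ as $k$ grows.

**(i)** Choose $k$ with $\eta na\sigma>1-\eta$. As $s\downarrow0$ we have $s'\ne s$ and $s'\to0$, so

$$D[\alpha(s')\|\alpha(s)]=n\big(\Lambda(s)-\Lambda(s')-(s-s')\Lambda'(s')\big)\sim\tfrac12n\sigma(s'-s)^2,$$

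$$d^\top Ad=an^2\big(\Lambda'(s')-\Lambda'(s)\big)^2\sim an^2\sigma^2(s'-s)^2.$$

For small $s$, the last two terms of Eq. 5 thus have a negative sum, and the inequality in Theorem 1(a) fails.

**(ii)** Choose $k$ with $\eta na\sigma>2-\eta$. The ratio $\Lambda'(s)/s$ is continuous on $(0,\infty)$, with limit $\sigma$ at $0$ and limit $0$ at infinity. It therefore equals $(2-\eta)/(\eta na)$ at some $s>0$, and there $s'=-s$. Since $\Lambda'$ is odd, the iterates alternate between $\alpha(s)$ and $\alpha(-s)$. □

For a concrete case, take $n=5$, $k=1$, $a=1$ and $\eta=1/(1+a)=\frac12$. Then $\eta na\sigma=\frac53>\frac32=2-\eta$, so five examples and three labels already contradict the uncorrected batch claim.

The max-margin learning rate must also depend on $n$. With $b=0$ the same construction gives $s'=s-\eta na\,\Lambda'(s)$, which has a nonoptimal orbit of period two whenever $\eta na\sigma>2$.

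## B. Proof of Lemma 4

We use Kullback's refinement of Pinsker's inequality (see Fedotov et al., 2003): for any two distributions $p,q$,

$$D[p\|q]\ge\tfrac12\|p-q\|_1^2+\tfrac1{36}\|p-q\|_1^4.$$

In Eq. 5, apply $D[\alpha'\|\alpha]\ge\frac12\|d\|^2$ and $d^\top(A-2L)d\le ma\|d\|^2$. Since $1-\eta\ge0$ and $1-\eta-\eta ma\ge-1$, we obtain

$$\eta(\epsilon_t-\epsilon_{t+1})\ge D[\alpha^t\|\alpha^{t+1}]-\tfrac12\|d^t\|^2\ge\tfrac1{36}\sum_i\|d_i^t\|_1^4.$$

Thus $\epsilon_t$ is nonincreasing, and the left-hand side tends to zero. It follows that $d^t\to0$, and then that $D[\alpha^t\|\alpha^{t+1}]\to0$. Eq. 4 with $u=\alpha^*$ now gives $K_{t+1}\le(1-\eta)K_t+o(1)$. As in the proof of Theorem 1(b), $K_t\to0$ and $\alpha^t\to\alpha^*$. □
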